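\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{euscript}

\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\Lang}[1]{\mathcal{L}(#1)}
\newcommand{\Out}[2]{\mathcal{C}(#1,#2)}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cfm}{\textsc{fm(smo$\to$sso)}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\NEXP}{\textsf{NEXP}}
\newcommand{\EXPSPACE}{\textsf{EXPSPACE}}
\newcommand{\blue}{\mathrm{blue}}
\newcommand{\green}{\mathrm{green}}

\begin{document}

\title{Minimizing nondeterministic filters subject to output commitment is
EXPSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimization subject to output commitment}
\institute{}
\maketitle

\begin{abstract}
A nondeterministic combinatorial filter is \emph{committed}, or string
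single-output, if all tracings of a string agree on one output. Zhang and Shell
proposed this class for robots, which cannot retract their actions, and asked
whether minimizing over it differs in complexity from minimizing over all
nondeterministic filters. We show that it does. Given an arbitrary $n$-state
nondeterministic filter and a budget $k$ in binary, deciding whether a committed
filter with at most $k$ states output simulates it is \EXPSPACE-complete, even
with two observations and two outputs. Without commitment the problem is in
\PSPACE, so the separation is unconditional. Approximating the optimum within a
factor $2^{n^\delta}$ is also \EXPSPACE-hard, for some $\delta>0$. If the number
of outputs may grow, this holds for the factor $2^{n^{1-\varepsilon}}$ and every
$\varepsilon>0$, whereas the subset construction achieves $2^n$. The input must
be allowed to be uncommitted: for committed inputs the problem lies in \PSPACE.
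\end{abstract}

\section{Introduction}

Since the subset construction of Rabin and Scott~\cite{rabin}, nondeterminism
in finite automata has been understood as a way to save states. Finding the
largest saving is hard. Minimizing a nondeterministic automaton (NFA) is
\PSPACE-complete, even when the language is given by a deterministic one
(DFA)~\cite{jiang}, and it resists approximation~\cite{gramlich}.

The same questions arise for combinatorial filters, the finite transition
systems that encode estimators and feedback plans in robotics~\cite{tovar}.
Minimizing deterministic filters is \NP-complete~\cite{okane,cover}. When the
given filter and its minimizer may both be nondeterministic, the problem is
\PSPACE-complete~\cite{nondet}. But a nondeterministic filter may prescribe
different actions along different tracings, and a robot cannot undo an action
when the tracing that prescribed it dies. Zhang and Shell~\cite{commit}
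therefore introduced \emph{string single-output} filters, which may branch
internally but give each string just one output. We call them \emph{committed}.
Their nearest relatives among automata are self-verifying
automata~\cite{jiraskova} and NFAs with don't-care states~\cite{moreira}.

Much of~\cite{commit} seeks a difference in complexity between committed and
unconstrained minimization. For deterministic inputs it reports that both are
\PSPACE-complete. For nondeterministic inputs it finds a difference in one part
of the task of checking a candidate, where commitment helps. It does not settle
the case in which commitment has to be \emph{imposed}: a designer supplies a
nondeterministic specification and wants its smallest committed implementation.
As far as we know, the best lower bound for that problem is \PSPACE-hardness,
which follows from~\cite[Lemma~8]{nondet}.

We prove that, with the budget written in binary, this problem is
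\EXPSPACE-complete, even with two observations and two outputs
(Theorem~\ref{thm:main}). So it is provably harder than unconstrained
minimization. Unless $\NEXP=\EXPSPACE$, it is also harder than finding a
smallest deterministic implementation, although committed filters lie between
those two classes. The hardness survives approximation. When the number of
outputs is unrestricted, no polynomial-space algorithm improves the trivial
ratio $2^n$ to $2^{n^{1-\varepsilon}}$ on $n$-state inputs
(Theorem~\ref{thm:ratio} and Corollary~\ref{cor:space}).

The exponential size of minimizers does not explain this by itself. One might
try to scale up the reduction of Jiang and Ravikumar~\cite{jiang}, but its hard
instances distinguish exponentially more suffixes than prefixes. An $n$-state
filter distinguishes at most $2^n$ of each. Myers and Urbat~\cite{myers} show
that a restricted form of NFA minimization drops to \NP{} when both kinds are
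listed explicitly. Our lower bound instead uses strings that can be doubly
exponentially long, and long strings are unavoidable
(Theorem~\ref{thm:horizon}).

We borrow four classical devices: checking a computation one tape cell at a
time~\cite{meyer,kozen}, splicing tracings as in fooling-set
arguments~\cite{birget}, algebraic fingerprints~\cite{freivalds}, and forcing a
single-valued machine to select between two kinds of
witness~\cite{hemaspaandra}. Section~\ref{sec:defs} fixes definitions, and
Section~\ref{sec:examples} describes the two ideas that drive the reduction.
Section~\ref{sec:hard} proves the hardness results, and Section~\ref{sec:diff}
compares the three classes of minimizer.

\section{Basic definitions}\label{sec:defs}

We use the model of~\cite{commit}. Logarithms are to base $2$, and reductions
are polynomial-time many-one.

\begin{definition}[filter]
A \emph{filter} $\F=(V,V_0,Y,\tau,C,c)$ has finite sets $V$ of states, $Y$ of
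observations and $C$ of outputs (or colors), initial states $V_0\subseteq V$,
a set $\tau(q,q')\subseteq Y$ of labels for each pair of states, and a nonempty
set $c(q)\subseteq C$ of outputs for each state.
\end{definition}

A \emph{tracing} of $u\in Y^*$ is a path from an initial state whose edges carry
the symbols of $u$ in order, and $u$ \emph{reaches} the last state of that path.
The language $\Lang{\F}$ consists of the strings that have a tracing. We write
$\Out{\F}{u}$ for the union of $c(q)$ over the states $q$ that $u$ reaches. A
filter is \emph{deterministic} if no string has two tracings.

\begin{definition}[committed~\cite{commit}]
A filter $\G$ is \emph{committed}, or \emph{string single-output}, if
$|\Out{\G}{u}|=1$ for every $u\in\Lang{\G}$.
\end{definition}

\begin{definition}[output simulating~\cite{okane}]
A filter $\G$ \emph{output simulates} $\F$ if every $u\in\Lang{\F}$ satisfies
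both $u\in\Lang{\G}$ (language inclusion) and
$\Out{\G}{u}\subseteq\Out{\F}{u}$ (output compatibility).
\end{definition}

Let $\kappa(\F)$ be the fewest states in a committed filter that output
simulates~$\F$. In the naming scheme of~\cite{commit}, our problem is the
following.

\medskip\noindent
\fbox{\parbox{0.96\textwidth}{
\textbf{Problem: Committed Filter Minimization,} \cfm\\[3pt]
\emph{Input:} An arbitrary filter $\F$, and an integer $k$ in binary.\\
\emph{Output:} Whether $\kappa(\F)\le k$.}}
\medskip

\begin{lemma}[upper bound]\label{lm:upper}
If $\F$ has $n$ states then $\kappa(\F)<2^n$, and \cfm{} is in \EXPSPACE. It is
in \PSPACE{} if $k$ is written in unary, or if $\F$ is committed or
deterministic.
\end{lemma}
\begin{proof}
Apply the subset construction and give each nonempty subset one of its colors.
The result is a deterministic committed simulator with fewer than $2^n$ states.
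If $\F$ is committed or deterministic, then $\kappa(\F)\le n$. So it suffices to
decide the problem in space polynomial in $k$ and the size of $\F$.

Enumerate the filters $\G$ with at most $k$ states over the observations and
outputs of $\F$. Nothing is lost, since other observations can be deleted and
other colors replaced by a fixed one. Whether a string violates commitment or
output simulation depends only on the sets of states that it reaches in $\F$ and
in~$\G$. A violating string can thus be guessed symbol by symbol with $n+k$ bits
of memory, and Savitch's theorem removes the guessing. \qed
\end{proof}

\begin{lemma}[two observations suffice]\label{lm:binary}
From an $n$-state filter $\F$ with $|Y|\ge2$ one can compute, in polynomial
time, a filter $\F'$ with two observations, the same outputs and at most $2|Y|n$
states, such that $\kappa(\F)\le\kappa(\F')\le2|Y|\kappa(\F)$.
\end{lemma}
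\begin{proof}
Encode observations by words of $b=\lceil\log|Y|\rceil$ bits. Replace each state
$q$ by states $(q,\beta)$, with the outputs of $q$, where $\beta$ stores fewer
than $b$ bits of an unfinished codeword. When a codeword is completed, follow
the corresponding edges of $\F$. Then the code of $u$ followed by $\beta$ has
exactly the outputs of $u$. Applying the same operation to a committed simulator
of $\F$ gives one of $\F'$. Conversely, a committed simulator of $\F'$, read $b$
bits at a time, is one of $\F$. \qed
\end{proof}

\section{Two examples leading to the reduction}\label{sec:examples}

This section is informal, and the proofs do not depend on it.

\subsection{A committed filter can be cross-examined}

Consider a specification that runs $N$ automata side by side, and then shows a
distinct color for each one that accepted. Further observations can remove any
chosen color. A tracing of this specification follows only one automaton.

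Now give a committed simulator a string that all $N$ automata accept. It
announces a color. We remove that color, so it announces another, and we
continue until it has announced them all. Some tracing survives this whole
exchange, and by commitment that one tracing makes every announcement. It
therefore vouches for all $N$ automata at once. The specification pays for a
union, while its committed simulators pay for an intersection.

\subsection{A comparison can be made cheaper}

To verify that two successive binary matrices with $h$ rows and $m+1$ columns
are equal, an automaton must carry $h(m+1)$ bits. Suppose it guesses a nonzero
vector $p$, and tolerates corresponding rows that differ by $p$. Then $hm$ bits
suffice, which divides the number of states by $2^h$.

Our strings contain a long series of such comparisons. Cross-examination will
permit the saving only if the vectors tolerated at successive comparisons form
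an accepting run of a certain exponentially large automaton. The specification
never stores these vectors. They appear only as the discrepancies that a small
simulator fails to notice. If the large automaton accepts every relevant word,
the saving can be made throughout. If it rejects even one, some comparison along
that word must be expensive.

\section{Hardness of committed minimization}\label{sec:hard}

\subsection{A hard problem about register programs}

A \emph{program} has one-bit registers $1,\dots,m$, divided into \emph{address}
registers and \emph{work} registers, with register $1$ among the latter. It has
an alphabet $\Gamma$, each letter of which names an instruction
$p_a\leftarrow\mathrm{nand}(p_b,p_{b'})$ whose target $a$ is a work register.
Finally it has a DFA over $\Gamma$, whose accepted words are the \emph{control
words}. We write $s$ for the size of the program. It bounds $m$, $|\Gamma|$ and
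the number of states of the DFA.

A \emph{run} on a control word $\gamma=\gamma_1\cdots\gamma_\ell$ is a sequence
$p^0,\dots,p^\ell$ of vectors in $\FF_2^{m+1}$, with coordinates $0,\dots,m$.
Coordinate $0$ is always $1$, the work registers of $p^0$ are $0$, and $p^i$
results from $p^{i-1}$ by executing $\gamma_i$. A run is determined by its
\emph{address}, the unchanging content of the address registers. It
\emph{objects} if $p^\ell_1=1$. A control word is \emph{undisputed} if no run on
it objects.

\begin{lemma}\label{lm:source}
It is \EXPSPACE-hard to decide whether a program has an undisputed control word.
\end{lemma}
\begin{proof}
Take a deterministic one-tape machine that uses at most $2^t$ cells on a given
input, with $t$ polynomial in the input length. Let its halting states idle. The
program has $t$ address registers, which name a cell. Its work registers hold a
machine state, a head position modulo $2^t$, the symbol in the addressed cell,
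an alarm bit, and scratch space. There are three kinds of operation.
\begin{itemize}
\item \textsf{init} sets the state, the head position and the stored symbol to
their initial values.
\item $\mathsf{step}_\sigma$ claims that the scanned symbol is $\sigma$. If the
head is on the addressed cell and the stored symbol is not $\sigma$, it sets the
alarm. It then performs the machine's transition for $\sigma$, updating the
stored symbol if the head was on the addressed cell.
\item \textsf{finish} sets register $1$ to $1$ if the alarm is set or the state
is not accepting, and to $0$ otherwise.
\end{itemize}
Each operation has a polynomial-size circuit, so it is carried out by a
polynomial number of instructions. Give every occurrence of an instruction its
own letter. Let the control words consist of \textsf{init}, any number of steps,
and \textsf{finish}.

If all the claims in a control word are true, no run sets the alarm. Otherwise
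the simulation is faithful up to the first false claim, and the run addressed to
the cell then scanned sets the alarm. So a control word is undisputed exactly
when it describes the true computation up to an accepting state. \qed
\end{proof}

\subsection{From programs to filters}

Fix a program and an integer $h\ge2$. A \emph{matrix} has entries in $\FF_2$,
rows indexed by $\mathbb{Z}_h$, and columns $0,\dots,m$. It is written row by
row and followed by a semicolon. A \emph{record} is any string over
$\Sigma=\{0,1,{;}\}\cup\Gamma$.

\begin{definition}[clean and explained records]
A record is \emph{well formed} if it has the shape
\[
x^0y^0\;\gamma_1\;x^1y^1\;\gamma_2\;\cdots\;\gamma_\ell\;x^\ell y^\ell ,
\]
where $\gamma=\gamma_1\cdots\gamma_\ell$ is a control word and the $x^i,y^i$ are
matrices. Its \emph{discrepancies} are the matrices $\Delta^i=x^i+y^i$. A
well-formed record is \emph{clean} if every $\Delta^i$ is zero. It is
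\emph{explained} if there is an objecting run $p^0,\dots,p^\ell$ on $\gamma$
such that, for every $i$, each row of $\Delta^i$ is either $0$ or $p^i$.
\end{definition}

A clean record is explained unless its control word is undisputed. A DFA with
$O(hs^2)$ states recognizes the well-formed records. An NFA with $O(hs^2)$
states recognizes the records that are not clean: it either finds the record ill
formed, or guesses a bit of some $x^i$ and counts forward to the corresponding
bit of $y^i$ to see that they differ.

\begin{lemma}\label{lm:two}
The explained records are recognized by an NFA with $2^{hm+O(s+\log h)}$ states.
So are the records that are neither explained nor clean.
\end{lemma}
\begin{proof}
The first NFA checks the format, guesses an address, follows that run, and
checks that it objects. For each row $d$ of $x^i$ it stores $d+d_0p^i$. This
takes $m$ bits, since coordinate $0$ vanishes. It compares the stored values
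with those computed from $y^i$. Two rows give the same value exactly when their
sum is $0$ or $p^i$.

The second NFA accepts all ill-formed records. On a well-formed record it
guesses an address, follows that run, and verifies two things:
\begin{enumerate}
\item[(a)] some nonzero row of some $\Delta^i$ has this address in its address
coordinates;
\item[(b)] the run does not object, or some row of some $\Delta^i$ is neither
$0$ nor $p^i$.
\end{enumerate}
This requires storing at most two rows and their positions. By (a) the record is
not clean and no other run can explain it. By (b) this run does not explain it
either. Conversely, if the record is neither clean nor explained, the address in
any nonzero row of a discrepancy satisfies (a) and (b). \qed
\end{proof}

A \emph{list} is a concatenation of records, each followed by one of the two
\emph{tags} $\$_\blue$ and $\$_\green$. We speak of blue and green records
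accordingly.

\begin{definition}[tests and batteries]
A \emph{test} is a set of well-formed records that contains all the clean ones
and all the explained ones. Its members \emph{pass} it. A \emph{battery} for
tests $1,\dots,N$ is an NFA with $N$ sets $T_1,\dots,T_N$ of accepting states,
reached only by lists, such that a list of well-formed records reaches
$T_\theta$ exactly when all its records pass test $\theta$.
\end{definition}

Two batteries will be supplied later. Given either, we build a filter $\F$. The
monoid of all maps from $\{1,\dots,2N\}$ to itself is generated by a cycle, a
transposition, and a map that identifies two points. Let $\Lambda$ consist of
three new symbols naming these generators. The observations of $\F$ are
$\Sigma$, the tags, a symbol $\#$, and $\Lambda$. Its states are as follows.
\begin{enumerate}
\item It contains the battery. For each $\chi\in\{\blue,\green\}$ it also
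contains an NFA, with $O(hs^2)$ states, for the lists in which some record
tagged $\chi$ is not clean. All these states are blue, and the automata keep
their initial states.
\item For each $\chi$ it has a \emph{sink} of color $\chi$, with loops on
$\Lambda$. The sink is entered on $\#$ from the accepting states of the NFA for
$\chi$.
\item It has $2N$ \emph{pegs}. Pegs $\theta$ and $N+\theta$ are entered on $\#$
from $T_\theta$. For every $\varphi\in\Lambda$ and every peg $e$, an edge
labeled $\varphi$ leads from peg $\varphi(e)$ to peg $e$.
\end{enumerate}
We color the pegs in one of two ways. In the \emph{two-tone} coloring, pegs
$1,\dots,N$ are blue and the others are green. In the \emph{rainbow} coloring,
peg $1$ is blue and every other peg has a new color of its own.

For $v\in\Lambda^*$, define the test $\pi_v(e)$ \emph{held} by peg $e$ as
follows. When $v$ is empty, pegs $\theta$ and $N+\theta$ hold $\theta$, and in
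general $\pi_{v\varphi}=\pi_v\circ\varphi$. By induction on $v$, for every list
$w$ of well-formed records,
\begin{equation}\label{eq:peg}
w\#v\text{ reaches peg }e
\iff\text{all records of $w$ pass test }\pi_v(e).
\end{equation}
By extending $v$, we can change $\pi_v$ into any assignment that uses only tests
currently held.

\begin{lemma}[a small committed filter]\label{lm:small}
For either coloring there is a committed filter $\G$, with $2^{hm+O(s+\log h)}$
states, that satisfies output compatibility on all of $\Lang{\F}$. It satisfies
language inclusion on every string of $\Lang{\F}$ that contains no record with
an undisputed control word.
\end{lemma}
\begin{proof}
From Lemma~\ref{lm:two} build two NFAs. The first accepts the lists whose green
records are all explained. The second accepts the lists having a green record
that is neither explained nor clean. Take their union, add an initial state that
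loops on $\Sigma$ and the tags, and color all these states blue. On $\#$, the
accepting states of the first NFA enter a new blue state and those of the second
enter a new green state. Both new states loop on $\Lambda$.

No list is accepted by both NFAs, so $\G$ is committed. A list accepted by
neither has a clean unexplained record, whose control word is undisputed. This
gives the claim about language inclusion.

Before $\#$, both filters show only blue. If $\G$ shows green on $w\#v$, then
some green record of $w$ is not clean, so $\F$ reaches its green sink. Suppose
$\G$ shows blue. If some blue record is not clean, then $\F$ reaches its blue
sink. Otherwise every record is clean or explained, and by~\eqref{eq:peg} the
string reaches peg $1$, which is blue. \qed
\end{proof}

\subsection{Lower bounds on committed simulators}

We first reduce the task to a question about ordinary NFAs.

\begin{lemma}[cross-examination]\label{lm:exam}
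Let $\gamma$ be a control word and let $k,r\ge1$ be integers. Suppose that every
NFA with at most $k$ states that accepts all clean records with control word
$\gamma$ also accepts a well-formed record passing at most $r$ tests. Suppose
also that either the coloring is rainbow and $N>r$, or it is two-tone and
$N>4r^2+2r$. Then $\kappa(\F)>k$.
\end{lemma}
\begin{proof}
Assume that a committed filter $\G$ with at most $k$ states output simulates
$\F$. Let $W$ be a list of all the clean records with control word $\gamma$,
each appearing with both tags, and put $w=W^k$. For every $v\in\Lambda^*$, the
string $w\#v$ reaches every peg of $\F$ and neither sink. So $\G$ has exactly
one output on it, and that output is a peg color. Say that $\G$ \emph{names}, at
$v$, the set of tests held by the pegs of that color.

\smallskip\noindent\emph{Choosing the questions.}
We build $v$ adaptively, and consider the sets named at its prefixes. In the
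rainbow case each named set is a single test. After a test is named, remove it
from the pegs and keep the others, until one test remains and is named too. Thus
every singleton is named.

In the two-tone case we arrange that no set of at most $2r$ tests meets all the
named sets. Start with $S=\{1,\dots,N\}$ and proceed in stages. In one stage, go
through the sets $Q\subseteq S$ with $1\le|Q|\le2r$. For each, make the blue
pegs hold exactly $Q$ and the green pegs hold exactly $S\setminus Q$. If $\G$
answers blue, replace $S$ by $S\setminus Q$ and end the stage. Stop after $2r+1$
stages, or after a stage in which every answer was green. Each stage starts with
$|S|\ge N-4r^2>2r$, so these arrangements exist. If every stage ended with blue,
then $2r+1$ disjoint sets were named. Otherwise every $S\setminus Q$ was named
in the last stage, and any set of at most $2r$ tests misses one of these.

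\smallskip\noindent\emph{Changing the evidence.}
Fix one tracing of $w\#v$ in $\G$. By commitment, it shows all the answers just
used. Some state $q$ occurs at two of the $k+1$ boundaries of the copies of $W$.
For each tag $\chi$, let $\B_\chi$ be the NFA with the states and $\Sigma$-edges
of $\G$, and with the following initial and accepting states. A state is initial
if a list of clean records leads to it from $q$. A state is accepting if
$\$_\chi$, followed by a list of clean records, leads from it to $q$.

The loop at $q$ reads a whole copy of $W$, so $\B_\chi$ accepts every clean
record with control word $\gamma$. Hence it accepts a well-formed record
$u_\chi$ whose set $H_\chi$ of passed tests has at most $r$ elements. As $r<N$,
this record is not clean. Inserting the corresponding loop at $q$ yields a list
$w_\chi$ in which $u_\chi$ has tag $\chi$ and all other records are clean.
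Moreover, $w_\chi\#v$ has a tracing that coincides with the fixed one from $\#$
onwards.

For each prefix $v'$ of $v$, the string $w_\chi\#v'$ reaches the sink of color
$\chi$ in $\F$, and not the other sink. It is therefore in $\Lang{\F}$, and the
answer given at $v'$ must be among its outputs in $\F$. If that answer is not
$\chi$, it comes from a peg. By~\eqref{eq:peg}, the set named at $v'$ then meets
$H_\chi$.

In the rainbow case no answer is green, so $H_\green$ contains all $N>r$ tests.
In the two-tone case $H_\blue\cup H_\green$ has at most $2r$ elements and meets
every named set. Both are contradictions. \qed
\end{proof}

Next we show that a small NFA overlooks many discrepancies at every comparison,
and that it does so independently at two consecutive comparisons.

\begin{lemma}[splicing]\label{lm:splice}
Let an NFA $\B$ with at most $k$ states accept all clean records with control
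word $\gamma=\gamma_1\cdots\gamma_\ell$. Then there are sets $D_0,\dots,D_\ell$
of matrices, each of size at least $2^{h(m+1)}/k$, and members
$\bar x^i\in D_i$, with these properties.
\begin{enumerate}
\item[(i)] For $x,x'\in D_i$, $\B$ accepts a well-formed record with control
word $\gamma$ and $\Delta^i=x+x'$.
\item[(ii)] For $x\in D_{i-1}$ and $x'\in D_i$, $\B$ accepts a well-formed
record with control word $\gamma$, $\Delta^{i-1}=x+\bar x^{i-1}$ and
$\Delta^i=\bar x^i+x'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D_i(q)$ be the set of matrices $x$ such that some clean record with control
word $\gamma$ and $x^i=y^i=x$ has an accepting tracing that is in state $q$
between $x^i$ and $y^i$. For fixed $i$, the sets $D_i(q)$ of size less than
$2^{h(m+1)}/k$ cannot cover all matrices. Choose $\bar x^i$ outside them. Take
an accepting tracing of the clean record with matrices
$\bar x^0,\dots,\bar x^\ell$, and let $q_i$ be its state between $x^i$ and
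$y^i$. Then $D_i=D_i(q_i)$ contains $\bar x^i$, and so it has the required size.

For (i), follow a tracing for $x$ up to $q_i$, and then one for $x'$. For (ii),
follow a tracing for $x$ up to $q_{i-1}$, the chosen tracing from there to
$q_i$, and then a tracing for $x'$. \qed
\end{proof}

\subsection{Minimization with two outputs}

The two-tone coloring needs a bad record to fail nearly all the tests.
Polynomial fingerprints provide this.

\begin{lemma}[fingerprint tests]\label{lm:finger}
Put $r=3h(m+1)$. In time polynomial in $s$ and $h$, one can construct a battery
for $N>4r^2+2r$ tests with the following property. If $\gamma$ is undisputed,
then every NFA with fewer than $2^{h(m+1)}$ states that accepts all clean
records with control word $\gamma$ also accepts a well-formed record passing at
most $r$ tests.
\end{lemma}
\begin{proof}
Regard column $j$ of a matrix $\Delta$ as the coefficients of a polynomial
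$\Delta_j\in\FF_2[X]$ of degree less than $h$. For a set $J$ of registers, put
$\Delta_J=\sum_{j\in J}X^{2hj}\Delta_j$. Let $R$ be the set of all registers
$1,\dots,m$, and let $U$ be the set of work registers. Consider these conditions
on the discrepancies of a well-formed record.
\begin{enumerate}
\item[(F1)] For every $i$, if $\Delta^i_0=0$ then $\Delta^i_R=0$.
\item[(F2)] $\Delta^0_U=0$ and $\Delta^\ell_1=\Delta^\ell_0$.
\item[(F3)] For every $i\ge1$, writing $A=\Delta^{i-1}$ and $B=\Delta^i$, and
letting $\gamma_i$ be $p_a\leftarrow\mathrm{nand}(p_b,p_{b'})$,
\begin{align*}
A_0B_{R\setminus\{a\}}&=B_0A_{R\setminus\{a\}},&
A_0^2B_a&=B_0(A_0^2+A_bA_{b'}),\\
A_b^2&=A_0A_b,& A_{b'}^2&=A_0A_{b'}.
\end{align*}
\end{enumerate}
Let $N$ be the least power of two exceeding $4r^2+2r$. There is one test for
each $\alpha$ in the field $\FF_N$. A record passes it if (F1)--(F3) hold when
every polynomial is replaced by its value at $\alpha$.

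Clean records pass every test. In an explained record,
$\Delta^i_j=p^i_j\Delta^i_0$ for all $i$ and $j$, where $p^0,\dots,p^\ell$ is an
objecting run. Substituting, and using
$\mathrm{nand}(p_b,p_{b'})=1+p_bp_{b'}$, shows that such a record passes every
test too. On the other hand, both sides of every equation have degree at most
$r$. So a record that violates one of the conditions over $\FF_2[X]$ passes at
most $r$ tests. This includes (F1), whose violation fails each test with
$\Delta^i_R(\alpha)\ne0$.

The battery is a disjoint union of one automaton for each $\alpha$. That
automaton remembers the last instruction, guesses the next one (or the end of
the record), and tracks its position within a matrix. It needs a constant number
of field values from each discrepancy, and keeps them for two consecutive
discrepancies. Each value is linear in the input bits, with coefficients fixed
by the position and the two instructions, so it can be accumulated while
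reading. The automaton restarts after each tag. It has $(Nhs)^{O(1)}$ states.

Now let $\gamma$ be undisputed, and apply Lemma~\ref{lm:splice} to an NFA as in
the statement. Each $D_i$ has a member other than $\bar x^i$. Let
$\Delta^i\neq0$ be its sum with $\bar x^i$. We claim that the sequence
$\Delta^0,\dots,\Delta^\ell$ violates one of the conditions over $\FF_2[X]$.

Suppose not. By (F1), every $\Delta^i_0$ is nonzero, so we can put
$p^i_j=\Delta^i_j/\Delta^i_0$ in the field $\FF_2(X)$. By (F2), the work
registers of $p^0$ are $0$, and $p^\ell_1=1$. The first equation of (F3) reads
$\sum_{j\in R\setminus\{a\}}X^{2hj}(A_0B_j+B_0A_j)=0$. Each bracket has degree
less than $2h$, so each vanishes. Thus step $i$ changes no register except $a$.
The last two equations say that the two registers read hold bits, and the second
says that $a$ receives their nand. So the work registers always hold bits, and
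an address register that does not hold a bit is never read. Setting those
address registers to $0$ gives an objecting run on $\gamma$, a contradiction.

The violated condition involves one discrepancy or two consecutive ones. By
Lemma~\ref{lm:splice}, the NFA accepts a record with control word $\gamma$ that
has those discrepancies in those places. It passes at most $r$ tests. \qed
\end{proof}

\begin{theorem}\label{thm:main}
\cfm{} is \EXPSPACE-complete, even for filters with two observations and two
outputs. Moreover, there is a constant $\delta>0$ such that, for $n$-state
filters of this kind, it is \EXPSPACE-hard to distinguish $\kappa(\F)\le k$ from
$\kappa(\F)>2^{n^\delta}k$.
\end{theorem}
\begin{proof}
Membership is Lemma~\ref{lm:upper}. For hardness take a program, padded so that
$s$ is sufficiently large. Put $h=2s^2$ and $k=2^{hm+h/2}$. Build the filter
from the battery of Lemma~\ref{lm:finger}, with the two-tone coloring, and apply
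Lemma~\ref{lm:binary}. This takes polynomial time. The result $\F$ has two
observations, two outputs, and $n\le s^{1/\delta}$ states for an absolute
constant $\delta>0$.

If there is no undisputed word, Lemma~\ref{lm:small} gives
$\kappa(\F)\le2^{hm+O(s)}\le k$. If there is one, Lemmas~\ref{lm:exam}
and~\ref{lm:finger} give
\[
\kappa(\F)\ge2^{hm+h}=2^{s^2}k>2^{n^\delta}k .
\]
Since \EXPSPACE{} is closed under complement, Lemma~\ref{lm:source} completes
the proof. \qed
\end{proof}

With a single output, one state always suffices. So the number of outputs in
Theorem~\ref{thm:main} cannot be lowered.

\subsection{Approximation with many outputs}

The constant $\delta$ is small because the fingerprint battery is large. Under
the rainbow coloring a bad record need only fail one test, which allows a
battery of size nearly linear in $h$.

\begin{lemma}[row tests]\label{lm:rows}
Let $h$ be a power of two, and put $\eta=h/(4\log h)$. In time polynomial in $s$
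and $h$, one can construct a battery whose numbers of tests and states are at
most $h(s\log h)^{O(1)}$, with the following property. If $\gamma$ is
undisputed, then every NFA with at most $2^{hm+\eta}$ states that accepts all
clean records with control word $\gamma$ also accepts a well-formed record that
fails some test.
\end{lemma}
\begin{proof}
Call $0,1,2,4,\dots,h/2\in\mathbb{Z}_h$ the \emph{shifts}. There is a test for
each row index $z$, shift $g$ and register $j$. Write $d^i$ for row $z$ of
$\Delta^i$, and $f^i$ for its row $z+g$. The test requires the following.
\begin{enumerate}
\item[(R1)] For every $i$, if $d^i_j=1$ then $d^i_0=1$.
\item[(R2)] If $j$ is a work register then $d^0_j=0$. Also $d^\ell_1=d^\ell_0$.
\item[(R3)] For every $i\ge1$, if $d^{i-1}_0=f^i_0=1$, then $f^i_j$ is the
content of register $j$ after executing $\gamma_i$ on $d^{i-1}$.
\end{enumerate}
Clean records and explained records satisfy these conditions.

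For fixed $g$ and $j$, the $h$ tests share one automaton. It has a counter
modulo $h$, which is increased after each row. Test $z$ starts the counter at
$-z$, and so finds its two rows when the counter shows $0$ and $g$. Besides the
counter, the automaton stores its column, whether it is reading an $x^i$ or a
$y^i$, the last instruction, a guess of the next, and a constant number of bits.
A matrix has exactly $h$ rows, so the counter is again $-z$ after each
well-formed record. The state between records with that counter value serves as
both the initial and the accepting state of test $z$. This gives the size bound.

Let $\gamma$ be undisputed, and apply Lemma~\ref{lm:splice} to an NFA as in the
statement. Then $|D_i|\ge2^{h-\eta}$. Suppose that every well-formed record
accepted by the NFA passes all the tests. By (i) and (R1), two different values
of row $z$ among the members of $D_i$ must differ in coordinate $0$. So each row
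takes at most two values on $D_i$. Call $z$ \emph{free at $i$} if it takes two.
At least $h-\eta$ indices are free at $i$.

We claim that there are indices $z_0,\dots,z_\ell$ such that $z_i$ is free at
$i$ and each $z_i-z_{i-1}$ is a shift. We show by induction that such sequences
$z_0,\dots,z_i$ have at least $h/2$ possible endpoints. This holds for $i=0$.
Let $Z$ be a set of exactly $h/2$ endpoints for $i-1$, and put
$\mu(t)=|(Z+t)\setminus Z|$. The average of $\mu$ over $\mathbb{Z}_h$ is $h/4$,
and $\mu(t+t')\le\mu(t)+\mu(t')$. Every $t$ is a sum of at most $\log h$ shifts,
so some shift $g$ has $\mu(g)\ge\eta$. Then $Z\cup(Z+g)$ has at least $h/2+\eta$
elements, and at least $h/2$ of them are free at $i$. This proves the claim.

Let $p^i$ be the sum of the two values of row $z_i$ on $D_i$, so that $p^i_0=1$.
By (i) and (R2), the work registers of $p^0$ are $0$ and $p^\ell_1=1$. By (ii),
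some accepted record has $p^{i-1}$ as row $z_{i-1}$ of $\Delta^{i-1}$, and $p^i$
as row $z_i$ of $\Delta^i$. By (R3), $p^i$ results from $p^{i-1}$ by executing
$\gamma_i$. So $p^0,\dots,p^\ell$ is an objecting run on $\gamma$, a
contradiction. \qed
\end{proof}

\begin{theorem}\label{thm:ratio}
Let $\varepsilon>0$. For $n$-state filters with two observations and
unrestricted outputs, it is \EXPSPACE-hard to distinguish $\kappa(\F)\le k$ from
$\kappa(\F)>2^{n^{1-\varepsilon}}k$, where $k$ is given in binary.
\end{theorem}
\begin{proof}
Assume $\varepsilon<1$. Build $\F$ from the battery of Lemma~\ref{lm:rows}, with
the rainbow coloring, and apply Lemma~\ref{lm:binary}. Before that last step
there are $O(s)$ observations, so $n\le h(s\log h)^{c_0}$ for an absolute
constant $c_0\ge1$. Let $h$ be the least power of two above
$s^{\lceil2c_0/\varepsilon\rceil}$, and put $k=2^{hm+\lfloor\eta/2\rfloor}$. For
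sufficiently large $s$ we have $n^{1-\varepsilon}\le\eta/2$.

If there is no undisputed word, Lemma~\ref{lm:small} gives
$\kappa(\F)\le2^{hm+O(s+\log h)}\le k$. If there is one, Lemma~\ref{lm:rows} and
Lemma~\ref{lm:exam}, with $r=N-1$, give
$\kappa(\F)>2^{hm+\eta}\ge2^{n^{1-\varepsilon}}k$. Now apply
Lemma~\ref{lm:source} as before. \qed
\end{proof}

\section{Differences between committed minimization and the other two kinds}
\label{sec:diff}

Keep the input an arbitrary filter, with the budget in binary, and vary the
class of minimizer. With no constraint, the problem is
\PSPACE-complete~\cite[Lemma~9]{nondet}. For deterministic minimizers it is in
\NEXP: guess a candidate with fewer than $2^n$ states, and inspect the at most
$4^n$ pairs of sets that strings reach in the two filters. For committed
minimizers it is \EXPSPACE-complete. The comparison with the unconstrained case
needs no complexity assumption.

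\begin{corollary}\label{cor:space}
\cfm{} does not reduce in polynomial time to unconstrained filter minimization.
No polynomial-space algorithm approximates $\kappa(\F)$ within the factor of
Theorem~\ref{thm:main} or Theorem~\ref{thm:ratio}, on the respective class of
filters.
\end{corollary}
\begin{proof}
Such a reduction or algorithm would put an \EXPSPACE-hard problem in \PSPACE,
contrary to the space hierarchy theorem. \qed
\end{proof}

This also covers algorithms that print a committed simulator, however large,
using polynomial working space, since the printed states can be counted. The
subset construction is one such algorithm.

Zhang and Shell~\cite{commit} identified language inclusion as the hard part of
checking one committed filter against another. It is the hard part here as well.
The filter of Lemma~\ref{lm:small} is always committed and output compatible,
and the only question is whether some string leaves it with no tracing. The
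shortest such string can be very long.

\begin{theorem}\label{thm:horizon}
There is a constant $\delta'>0$ such that, for infinitely many $n$, there are an
$n$-state filter $\F$ with two observations and two outputs, and a committed
filter $\G$, with these properties. Both requirements of output simulation hold
for $\G$ on all strings of $\Lang{\F}$ of length at most $2^{2^{n^{\delta'}}}$.
Yet every committed filter that output simulates $\F$ has more than
$2^{n^{\delta'}}$ times as many states as $\G$.
\end{theorem}
\begin{proof}
Take a machine that, on input $1^t$, counts through all binary strings of length
$2^t$ and then accepts. The program built in Lemma~\ref{lm:source} has size
polynomial in $t$. It has an undisputed word, and every such word has at least
$2^{2^t}$ letters. Let $\F$ and $k$ be as in the proof of
Theorem~\ref{thm:main}, so that $n=t^{O(1)}$ and $\kappa(\F)>2^{n^\delta}k$. Let
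$\G$ be the filter of Lemma~\ref{lm:small}, encoded as in Lemma~\ref{lm:binary}.
It has at most $k$ states, and it meets both requirements on strings shorter
than $2^{2^t}$. Choose $\delta'\le\delta$ so that $n^{\delta'}<t$ for all large
$t$. \qed
\end{proof}

Nothing similar happens in the other two classes. There a minimizer has at most
$n$ states, or is deterministic with fewer than $2^n$. Such a candidate and the
specification together have at most $4^n$ pairs of reached sets. So if the
candidate fails at all, it fails on a string shorter than $4^n$.

\section{Summary and Conclusion}

Requiring output commitment changes the complexity of minimizing a
nondeterministic filter. With a binary budget it raises the problem from
\PSPACE-complete to \EXPSPACE-complete, already for two observations and two
outputs. With unrestricted outputs, even the ratio $2^{n^{1-\varepsilon}}$ is
\EXPSPACE-hard to achieve. Two effects combine to cause this. A committed
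tracing must stand behind every output given so far, which can force exponential
size. A committed filter may still guess, and whether its guesses cover all
strings is then a universality question for an exponentially large automaton.

In our hard instances the optimum is exponential on both sides of the gap, and
the gap is only a small power of the optimum. We leave open whether it is
\EXPSPACE-hard to distinguish $\kappa(\F)\le k$ from $\kappa(\F)>k^2$, and
whether the ratio of Theorem~\ref{thm:ratio} remains hard with a fixed number of
outputs.

\end{document}
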